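\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{Broadcast Schedules within One Step of Optimal in the Postal Model
  for Integer Latency at Least Three and Sufficiently Many Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In the postal model, each of $p$ fully connected processors can send
  one block and receive one block per step, and a block arrives
  $\lambda$ steps after it was sent. We determine the time needed to
  broadcast $n$ indivisible blocks to within one step, for every
  integer $\lambda\geq 3$, every $p\geq p_0(\lambda)$ and every $n$.
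  The bounds of Karp, Sahay, Santos and Schauser (SPAA 1993) are more
  than $\lambda$ steps apart in this range. For the same $\lambda$ and
  $p$, we broadcast an unbounded stream of blocks with exactly optimal
  delay, which was known only for small latencies and special values
  of $p$. The threshold $p_0(\lambda)$ is not made explicit.

  For every integer $\lambda\geq 2$ and every $p\geq 3$, we give a
  simpler schedule. Its stream delay is within two steps of optimal,
  and it improves the earlier bound for $n$ blocks by $\lambda-2$
  steps. The schedules use no coding and no queueing of arrivals.
  Reversed, they solve the reduction problem for commutative operators.
\end{abstract}

\section{Introduction}

Broadcast is a basic collective operation of message-passing systems.
Long buffers are broadcast by dividing them into blocks that move
through the system in a pipeline. If a block can be forwarded in the
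round after it was sent, then $n$ blocks on $p$ one-ported processors
take exactly $n-1+\ceiling{\log_2 p}$
rounds~\cite{BKS00,Jia09,KwonChwa95,TraffRipke08}. Tr\"aff~\cite{Traff24}
computes such schedules in logarithmic time and applies them to the MPI
collectives. This paper treats networks in which a block stays in
transit for several rounds.

We use the postal model of Bar-Noy and Kipnis~\cite{BK94} with an
integer latency $\lambda$. It is also the LogP model~\cite{LogP} with
zero overhead and unit gap. In each step $t=0,1,\ldots$, a processor may
send one block that it holds to any other processor. The block arrives
at time $t+\lambda$ and can be forwarded from step $t+\lambda$ on. No
two blocks may arrive at one processor at the same time. A root holds
$n$ indivisible blocks, and $T(n,p)$ is the earliest time by which the
$N=p-1\geq 2$ other processors can have all of them. In the
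\emph{stream} problem, also called continuous broadcast, the root
obtains block $j$ at time $j$ for every $j\geq 0$. The \emph{delay} is
the longest time that a block needs to reach all processors.

One block can reach at most $F(t)$ processors by time $t$, its source
included, where
\[
  F(t)=1\quad(0\leq t<\lambda),\qquad
  F(t)=F(t-1)+F(t-\lambda)\quad(t\geq\lambda),
\]
and $F(t)=0$ for $t<0$. With $f(x)=\min\{t: F(t)\geq x\}$, it is known
that $T(1,p)=f(p)$~\cite{BK94,KSSS93}. For many blocks, Bar-Noy and
Kipnis~\cite{BK94,BK97} gave algorithms that are within a constant
factor of optimal. Put
\[
  s=f(N),\qquad \mu=\frac{F(s+\lambda-1)-1}{N},\qquad k=\floor{\mu}.
\]
Karp, Sahay, Santos and Schauser~\cite{KSSS93}, see also
Santos~\cite{Santos99}, proved
\begin{equation}
  \label{eq:old}
  n-1+\lambda+s-k\;\leq\;T(n,p)\;\leq\;n-2+2\lambda+s .
\end{equation}
The gap is $\lambda-1+k$, and for large $p$ the number $k$ grows like
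$\lambda/\ln\lambda$. They also showed that a stream has delay at least
$\lambda+s$. They attained this delay for small latencies
$\lambda\geq 3$ when $N$ is a large value of $F$, and showed that it
cannot always be attained for $\lambda=2$. We know of no later
improvement of these bounds.

We write the lower bound in a form that also suits small $n$,
\[
  L(n,p)=\max_{1\leq m\leq n}\bigl(n-m+f(mN+1)\bigr).
\]
For $n>k$ this is the left side of~(\ref{eq:old}), and for $\lambda=1$
it is $n-1+\ceiling{\log_2 p}$. We prove the following.
\begin{enumerate}
\item For every $\lambda\geq 3$, all $p\geq p_0(\lambda)$ and all $n$,
  \[ L(n,p)\leq T(n,p)\leq L(n,p)+1, \]
  and the optimal stream delay is exactly $\lambda+s$
  (Theorem~\ref{thm:main}).
\item For $\lambda\geq 3$ and $n>k$, we have $T(n,p)=L(n,p)$ for all but
  an $O(\log^3\lambda/\lambda)$ fraction of the sufficiently large $p$
  (Theorem~\ref{thm:exact}).
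\item For every $\lambda\geq 2$ and every $p\geq 3$, we have
  $T(n,p)\leq n+\lambda+s$, and the optimal stream delay is at most
  $\lambda+s+2$ (Theorem~\ref{thm:allp}).
\end{enumerate}

In an optimal tree for a block that the root sends once, the last
processor is reached at time $\lambda+s$ and the average processor at
time $\lambda+s-\mu$. The first result therefore says that a long
pipeline pays for the average arrival time and not for the latest.

Two ideas come from earlier work. We let small groups of processors take
turns in the roles of one tree, as in the block-cyclic schedules
of~\cite{KSSS93}. We also end the broadcast by filling surplus positions
of the pipeline with repeated blocks. For $\lambda=1$, it is enough to
repeat the last block, because each processor is one block ahead of the
pipeline (its baseblock in~\cite{Traff24}). With latency, each processor
must be about $k$ blocks ahead, and these blocks must all be different.
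Our main work is to arrange this while all ports remain in use.

\section{Broadcasting with Timed Trees and Groups}
\label{sec:schedules}

A \emph{timed tree} is a rooted tree in which each node $x$ has an
integer \emph{age} $a(x)$. The top node has age $0$. The $r(x)$ children
of $x$ have $r(x)$ consecutive ages, the smallest of which is at least
$a(x)+\lambda$. We call $r(x)$ the \emph{degree} of $x$ and order the
children by age. In the \emph{complete tree} $B_h$, a node of age $a$
has children of ages $a+\lambda,\ldots,h$. It has $F(h)$ nodes.

\begin{lemma}[essentially~\cite{KSSS93}]
  \label{lem:lower}
  We have $T(n,p)\geq L(n,p)$. If $n>k$, then $L(n,p)=n-1+\lambda+s-k$.
\end{lemma}
\begin{proof}
  Order the blocks by their first transmission. The last $m$ blocks do
  not leave the root before step $n-m$. Make each message that carries
  one of them a child of the message by which its sender first got that
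  block, or a child of the root. The resulting tree embeds into
  $B_{T(n,p)-n+m}$ and has at least $mN+1$ nodes.

  We have $kN+1\leq F(s+\lambda-1)<(k+1)N+1$, so the term $m=k+1$ is at
  least $n-1+\lambda+s-k$. The increments $F(t)-F(t-1)$ are below $N$ for
  $t<s+\lambda$ and at least $N$ afterwards. Hence
  $F(s+\lambda-1+m-k)\geq mN+1$ for all $m\geq 1$, and no term is larger.
\end{proof}

A \emph{group} in a timed tree consists of an internal node $x$ and any
$r(x)-1$ leaves, such that the ages of these $r(x)$ nodes sum to a
multiple of $r(x)$. A \emph{grouping} is a partition of the nodes into
groups and one further leaf, the \emph{spare}. Every tree has exactly
the number of leaves that this requires.

We use two classical theorems. By M.~Hall~\cite{Hall52}, any $r$
integers whose sum is divisible by $r$ can be ordered as
$a_0,\ldots,a_{r-1}$ so that the numbers $i+a_i$ are distinct modulo
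$r$. By K\H{o}nig~\cite{Konig16}, a bipartite multigraph of maximum
degree at most $M$ has a proper edge coloring with $M$ colors.

Let a timed tree with $N$ nodes and a grouping be given. Order each
group as $x_0,\ldots,x_{r-1}$ by applying Hall's theorem to its ages,
and give it $r$ processors of its own. The spare gets one processor and
is scheduled like a group of size one. Algorithm~\ref{alg:stream} shows
the schedule.

\begin{algorithm}[t]
  \caption{The schedule of processor $v$, $0\leq v<r$, of the group
    $(x_0,\ldots,x_{r-1})$. The root sends block $j$ in step $j$ to the
    player of the top node. The iterations overlap in time.}
  \label{alg:stream}
  \begin{algorithmic}
    \For{each block $j=0,1,2,\ldots$}
    \State $x\gets x_{(j+v)\bmod r}$
    \Comment{$v$ is the \emph{player} of $x$ for block $j$}
    \State receive block $j$ at time $j+\lambda+a(x)$
    \For{each child $y$ of $x$}
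    \State send block $j$ in step $j+a(y)$ to the player of $y$
    \EndFor
    \EndFor
  \end{algorithmic}
\end{algorithm}

For example, take $\lambda=3$ and $N=9$. The tree $B_7$ has a grouping
with the ordered ages $(0,7,5,6,7)$, $(3,7)$ and $(4)$, and a spare of
age $6$.

\begin{theorem}
  \label{thm:use}
  For any grouping of a timed tree with $N$ nodes,
  Algorithm~\ref{alg:stream} is a legal schedule that delivers each block
  to each processor. For any $J\geq 0$, a processor whose group has mean
  age $A$ receives by time $t$ at least $t-\lambda-J-A+1$ blocks with
  index $j\geq J$.
\end{theorem}
\begin{proof}
  For each block, each node has one player, who receives the block no
  later than it must first be sent on. A processor plays the internal
  node of its group for every $r$th block and then sends in $r$
  consecutive steps, so its sends do not collide. Let $a_j$ be the age
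  of the node that it plays for block $j$. By the choice of the order,
  $\pi(j)=j+a_j$ extends periodically to a bijection of $\mathbb{Z}$.
  Its arrivals therefore do not collide.

  The count is the average theorem for juggling patterns~\cite{BEGW94}.
  Put
  \[ D(J,X)=\#\{j\geq J:\pi(j)<X\}-\#\{j<J:\pi(j)\geq X\}. \]
  Increasing $X$ by one increases $D$ by one, and increasing $J$ by one
  decreases it by one. So $D(J,J)=-\#\{j:j<J\leq j+a_j\}$ is constant,
  and averaging over a period shows that it equals $-A$. Thus
  $D(J,X)=X-J-A$. Take $X=t-\lambda+1$.
\end{proof}

\begin{observation}
  As for $\lambda=1$~\cite{Traff24}, a broadcast schedule of length $T$
  gives a schedule of length $T$ for reducing $n$ blocks to the root
  under an associative and commutative operator. Keep only the first
  copy of each block that reaches each processor. Then replace each
  message sent in step $t$ by a partial result sent in the opposite
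  direction in step $T-t-\lambda$.
\end{observation}

\subsection{The communication tree}
\label{sec:tree}

Let $d_h=F(h)-F(h-1)$. The subtrees below the top of $B_s$ are copies of
$B_{s-\lambda},\ldots,B_0$, and the copy of $B_h$ contains $d_h$ nodes
of age $s$. We have $d_0=1$ and $d_h\leq d_0+\dots+d_{h-1}$ for
$h\geq 1$. So each integer from $0$ to $F(s-\lambda)=F(s)-F(s-1)$ is a
subset sum of $d_0,\ldots,d_{s-\lambda}$. We can therefore \emph{cut}
some of these subtrees, by deleting all their nodes of age $s$, such that
exactly $N$ nodes remain. Call the result $U$.

The \emph{level} of a node of $U$ is $s-a(x)$. The tree $U$ contains
$B_{s-1}$, so its levels sum to $\sum_{t<s}F(t)=F(s+\lambda-1)-1$. The
mean level is thus $\mu$. The divisibility condition on a group is the
same for levels as for ages.

Let $\varphi>1$ solve $\varphi^\lambda=\varphi^{\lambda-1}+1$, and put
$\kappa=1/(\varphi-1)$. Then
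\[
  \varphi^{\lambda-1}=\kappa,\qquad
  \varphi^\lambda=\sum_{i\geq 0}\varphi^{-i}=\kappa+1 .
\]
The number $\kappa$ increases with $\lambda$ and is asymptotic to
$\lambda/\ln\lambda$. Appendix~\ref{app:estimates} shows that
\begin{equation}
  \label{eq:kappa}
  2<\kappa<(\lambda+6)/3\leq\lambda\qquad\text{for }\lambda\geq 3 .
\end{equation}
Unless stated otherwise, asymptotic notation refers to $N\to\infty$ with
$\lambda$ fixed, and is uniform in $n$. By the Perron--Frobenius theorem,
$F(t)/\varphi^t$ tends to a positive limit. Since $F(s-1)<N\leq F(s)$,
we get $\kappa-o(1)\leq\mu\leq\kappa+1+o(1)$. Hence
$2\leq k\leq\kappa+1$ for $\lambda\geq 3$ and large $N$.

\subsection{The schedule for any number of processors}
\label{sec:allp}

A \emph{retiming} of a timed tree is a timed tree with the same nodes
and edges and possibly other ages. Two extra steps always suffice to
find a grouping.

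\begin{lemma}
  \label{lem:retime}
  Let $\lambda\geq 2$. For $h<2\lambda$, the tree $B_h$ has a grouping.
  For $h\geq 2\lambda$, it has two retimings with ages at most $h+2$ and
  with groupings whose spares differ in age by exactly one.
\end{lemma}
\begin{proof}
  For $h<\lambda$, the only node is the spare. For
  $\lambda\leq h<2\lambda$, the children of the top are $r$ leaves with
  $r$ consecutive ages. One of them can be left out such that the others
  form a group with the top.

  For $h\geq 2\lambda$ we use induction. Let the top have degree $r$.
  Call a child \emph{deep} if its subtree is a $B_{h'}$ with
  $h'\geq 2\lambda$. The deep children are the first $u$ children, where
  $u\leq r-2$. A group remains a group when all its ages are shifted
  equally. So each subtree below the top has a grouping, and for the deep
  children we start from the version with the earlier spare.

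  The last child is a leaf and will be the spare of the whole tree. The
  spares of the other $r-1$ subtrees are to form a group with the top.
  Let $y$, $0\leq y<r$, be the amount by which their age sum must grow
  for this. There are two ways to increase it.
  \begin{enumerate}
  \item Move the last child forward past $i$ siblings,
    $0\leq i\leq r-u-1$, and delay the subtree of each of them by one
    step. The sum grows by $i$, and the spare gets age $h-i$.
  \item Use the other version for some deep children, or postpone the
    only leaf of the subtree $B_\lambda$ by one step. This adds any $z$
    with $0\leq z\leq u+1$.
  \end{enumerate}
  Deep children are never moved, so all ages stay at most $h+2$. For
  $1\leq y\leq r-1$, the equation $i+z=y$ has two solutions with
  consecutive values of $i$. For $y=0$, one version has $i=z=0$ and a
  spare of age $h$. The leaf of the subtree $B_\lambda$ also has age
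  $h$. For the second version, let the last child replace this leaf in
  the group, make the leaf the spare, and postpone it by one step.
\end{proof}

\begin{theorem}
  \label{thm:allp}
  For all integers $\lambda\geq 2$, $p\geq 3$ and $n\geq 1$, a stream
  can be broadcast with delay at most $\lambda+s+2$, and
  $T(n,p)\leq n+\lambda+s$.
\end{theorem}
\begin{proof}
  The subtrees below the top of $U$ are complete trees $B_h$ with
  nonincreasing $h$, and the last one is a leaf. Apply the induction step
  of Lemma~\ref{lem:retime} to the top of $U$. With $0\leq i\leq r-u-1$
  and $0\leq z\leq u$, the sum $i+z$ takes all values $0,\ldots,r-1$.
  This gives a grouping with ages at most $s+2$ and a spare of age at
  most $s$. Theorem~\ref{thm:use} gives the delay.

  For $n$ blocks, let all indices $j\geq n-1$ carry the last block, and
  stop at time $n+\lambda+s$. The blocks $j\leq n-2$ have then reached
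  all processors. The mean age of a group is an integer below $s+2$. By
  Theorem~\ref{thm:use} with $J=n-1$, each processor has also received
  the last block.
\end{proof}

\subsection{The last blocks}
\label{sec:last}

From now on, $\lambda\geq 3$. The final sends of the root start trees of
geometrically decreasing sizes. We share them evenly among several
blocks, which we call \emph{colors}.

\begin{lemma}
  \label{lem:colors}
  For each integer $K$ with $1\leq K\leq\kappa+1$, there is a map
  $\chi_K:\{0,1,\ldots\}\to\mathbb{Z}_K$ with the following property. If
  $b_t\geq 0$ and $b_t/\varphi^t$ has a positive limit, then for each
  color $c$, as $t\to\infty$,
  \[
    \sum_{i\leq t,\;\chi_K(i)=c}b_{t-i}
    =\Bigl(\frac1K+o(1)\Bigr)\sum_{i\leq t}b_{t-i}.
  \]
\end{lemma}
\begin{proof}
  Take $K$ bins of capacity $(\kappa+1)/K$. Put the items $\varphi^{-i}$,
  in order, into a bin with the most room. Before item $i$, the total
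  room is $(\kappa+1)\varphi^{-i}$, so the item fits. In the limit all
  bins are full. The claim follows by dominated convergence.
\end{proof}

\begin{lemma}
  \label{lem:few}
  For large $N$ and $n\leq k$, we have $T(n,p)\leq f(nN+1)+1$.
\end{lemma}
\begin{proof}
  Let $T_0=f(nN+1)$, so that $T_0\leq s+\lambda-1$. Take $B_{T_0}$, let
  its top be the root, and read ages as arrival times. Give block
  $\chi_n(i)$ to the subtree of child $i=0,1,\ldots$ of the top. By
  Lemma~\ref{lem:colors}, each block gets at least $N-o(N)$ nodes.

  Call a node other than the top \emph{early} if its age is at most
  $T_0-\lambda$. There are at most $F(s-1)-1<N$ early nodes. Only they
  and the top have children, and each has at most $\lambda$ children that
  are not early. So each block has $\Omega(N)$ early nodes. Bring each
  block to exactly $N$ nodes, either by repeatedly deleting leaves or by
  giving distinct early nodes a new child of age $T_0+1$.

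  Form a bipartite multigraph with one edge for each node other than the
  top. On one side, the edge ends at the block of the node. On the other
  side, it ends at one common vertex if the node is early, and at a
  vertex for its age otherwise. Blocks have degree $N$, and no degree is
  larger. By K\H{o}nig's theorem, the nodes can be dealt out to the $N$
  processors such that each gets every block once, at most one early
  node, and at most one node of each later age. This is a legal schedule.
\end{proof}

A \emph{class} of a grouping of $U$ consists of all groups whose
internal nodes have a given age and a given degree. The grouping is
\emph{$K$-balanced} if the nodes of each class have mean level at least
$K$, and the spare has level at least $K$.

\begin{lemma}
  \label{lem:end}
  Let $K$ be an integer with $1\leq K\leq\kappa+1$ and $K<\lambda$. If
  $N$ is large and $U$ has a $K$-balanced grouping, then
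  $T(n,p)\leq n-1+\lambda+s-K$ for all $n\geq K$.
\end{lemma}
\begin{proof}
  Put $T=n-1+\lambda+s-K$. Run Algorithm~\ref{alg:stream} and keep the
  messages that arrive by time $T$. The blocks $j<n-K$ reach all
  processors. Call the messages with index $j\geq n-K$ \emph{late}. We
  name the remaining $K$ blocks by colors and let index $n-K+i$ carry
  color $\chi_K(i)$. We then redirect messages in three steps.

  \emph{Step 1: Each processor gets at least $K$ late messages.} By
  Theorem~\ref{thm:use} with $J=n-K$, a processor gets at least as many
  late messages as the mean level of its group. This settles the spare.

  Consider a class of $M$ groups of size $r$ and a residue $i$ modulo
  $r$. In each group, one processor plays the internal node for the
  indices $j\equiv i$. These $M$ processors receive those blocks at the
  same times, and they play leaves for all other indices. Form a
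  bipartite multigraph of the messages that they receive as leaves. On
  one side, a message ends at its arrival time. On the other side, it
  ends at its index $j$ if $j<n-K$. The late ones end at new vertices,
  each of degree $M$ except for at most one of smaller degree.

  Redistribute these messages among the $M$ processors by K\H{o}nig's
  theorem. No arrivals collide, and no sends change, because leaves do
  not send. Each processor still gets every block $j<n-K$. The numbers of
  late messages of the $M$ processors now differ by at most one. Their
  average is at least $K$, so each is at least $K$.

  \emph{Step 2: The senders of late messages are interchangeable.} The
  messages of index $n-K+i$ form a copy of $B_{s-1-i}$. For fixed
  $b\geq 0$, the number of late messages that arrive at time $T-b$ is
  therefore $\sum_i d_{s-1-b-i}=\Theta(N)$. By Lemma~\ref{lem:colors},
  each color has a share $1/K+o(1)$ of them. Only $O(\varphi^{-b}N)$
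  late messages arrive earlier.

  Call a late message a \emph{seed} if it arrives at a time
  $t\leq T-\lambda$. Since $U$ contains $B_{s-1}$, its receiver forwards
  it in every step $t,\ldots,T-\lambda$, and so sends nothing else from
  step $t$ on. Hence a processor has at most one seed. Seeds with the
  same arrival time may be permuted among their receivers, together with
  the duty to forward them.

  \emph{Step 3: Each processor gets every color.} Each processor selects
  a set $S$ of its late arrival times in $\{T-\lambda+1,\ldots,T\}$. The
  set has $K-1$ elements if the processor has a seed, and $K$ otherwise.

  There are $\Omega(N)$ nodes of degree one. Their players have level at
  least $\lambda$ for every block, and so have a late arrival at each of
  these $\lambda$ times. As $K<\lambda$, each of them can avoid any one
  time, and we divide the avoided times evenly. Thus, if $D_t$ late
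  messages arrive at one of these times $t$, then at most
  $D_t-\varepsilon N$ processors select $t$, for a constant
  $\varepsilon>0$.

  For each arrival time, permute the seeds such that the processors with
  any given set $S$ get the colors in the overall proportions for that
  time, up to $O(1)$ seeds. Give the processors without a seed a nominal
  color, evenly for each $S$. By Step~2, with $b$ tending slowly to
  infinity, the colors are evenly divided among the processors with any
  given $S$, up to $o(N)$.

  A processor of color $c$ now requests the colors $c+1,\ldots,c+|S|$ at
  the times in $S$, in this order. At time $t$, a color is requested at
  most $(D_t-\varepsilon N)/K+o(N)$ times, and $D_t/K-o(N)$ messages
  carry it. So all requests can be met by redirecting the late messages
  that arrive at time $t$, and the surplus ones are dropped. These
  messages are not forwarded, and no processor requests the color of its
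  own seed. The schedule is therefore legal, and each processor gets all
  $K$ colors.
\end{proof}

\subsection{The balanced grouping}
\label{sec:balanced}

It remains to find a $(k-1)$-balanced grouping of $U$. We first solve a
fractional version of this problem and then round the solution.

A node other than the top has \emph{offset} $e=1$ if it lies in a cut
subtree, and $e=0$ otherwise. Its \emph{height} is $h=s-e-a(x)$, so its
level is $h+e$. It is a leaf if $h<\lambda$ and has degree
$h-\lambda+1$ otherwise. In a large complete tree, the fractions of
nodes of height $h$ and of degree $r\geq 1$ tend to
\[
  c_h=\frac{\varphi^{-h}}{\kappa+1}\qquad\text{and}\qquad
  \nu_r=c_{\lambda+r-1}=\frac{\varphi^{-(r-1)}}{(\kappa+1)^2}.
\]
These weights satisfy
\begin{equation}
  \label{eq:weights}
  c_h=\sum_{r>h}\nu_r,\qquad \sum_r\nu_r=\frac1{\kappa+1},\qquad
  \sum_r r\nu_r=1,\qquad \sum_{h\geq 0}hc_h=\kappa .
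\end{equation}

\begin{lemma}
  \label{lem:plan}
  Let $w_0,w_1\geq 0$ have sum $1$, and let $K\leq\kappa+w_1-1$ be an
  integer. For $r\geq 1$ and $e\in\{0,1\}$, there are random lists
  $\Lambda_{r,e}$ of $r-1$ leaves, each given by a height and an offset,
  with the following properties.
  \begin{enumerate}
  \item[(a)] The list $\Lambda_{r,e}$ and a node of degree $r$ and offset
    $e$ always have a level sum divisible by $r$.
  \item[(b)] For all $h<\lambda$ and $e'\in\{0,1\}$,
    \[
      \sum_{r,e}w_e\nu_r\,
      \E[\text{number of entries $(h,e')$ in }\Lambda_{r,e}]=w_{e'}c_h .
    \]
  \item[(c)] For each $r$ and $e$, the mean level of the $r$ nodes in (a)
    is always at least $K$, or has expectation greater than $K$.
  \end{enumerate}
  This remains true after sufficiently small changes of
  $c_0,\ldots,c_{\lambda-1},\nu_{\lambda+2},\nu_{\lambda+3}$ that preserve
  the identity $\sum_r(r-1)\nu_r=\sum_{h<\lambda}c_h$.
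\end{lemma}
\begin{proof}
  Appendix~\ref{app:small} gives the lists for $\lambda=3,4$. Let
  $\lambda\geq 5$. For $r=1$ the list is empty. For $r=2$, take one leaf
  of offset $e$ and of height $0$ or $1$, whichever gives an even sum. In
  both cases, the mean level is an integer of size at least
  $(\lambda+1)/2>\kappa-1\geq K-1$, so (c) holds.

  For $r\geq 3$, put $b_r=\ceiling{(r-1)/(\lambda-1)}$. A \emph{die
    showing $z$}, where $0\leq z<r$, consists of $b_r$ leaves with the
  heights $\floor{(z+i)/b_r}$, $0\leq i<b_r$. These heights are below
  $\lambda$ and sum to $z$. The list consists of two dice and
  $q_r=r-1-2b_r$ \emph{free} leaves. Draw all offsets from $(w_0,w_1)$,
  draw the free heights from a distribution $P_r$ chosen below, and throw
  the first die uniformly, all independently. The second die shows the
  value for which (a) holds.

  The second die is then also uniform, and it is independent of the
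  offsets and the free heights. So the weight of height $h$ that is used
  by the dice and the lists for $r=2$ does not depend on the $P_r$. Let
  $g_h$ be what remains of $c_h$. We have $\sum_h g_h=\sum_{r\geq 3}\nu_rq_r$,
  and (b) asks for $\sum_{r\geq 3}\nu_rq_rP_r=g$.

  Put $y_r=r(\kappa-3)+3-\lambda$. If the free leaves have expected total
  height greater than $y_r$, then the expected level sum of the group
  exceeds
  \[
    (\lambda+r-1)+(r-1)+y_r+(r-1)w_1=r(\kappa-1)+1+(r-1)w_1\geq rK,
  \]
  which gives (c). Split $g$ into its part on the heights below
  $\kappa-2$ and its part on the other heights. Let $G_0$ and $G_1$ be the
  normalized parts, with means $m_0<\kappa-2\leq m_1$.
  Appendix~\ref{app:estimates} proves
  \begin{align}
    &g_h>0\quad\text{for }0\leq h<\lambda,\label{eq:pos}\\
    &y_3<0=q_3,\qquad q_r>0\text{ and }y_r<q_r(\kappa-2)\quad
      \text{for }r\geq 4,\label{eq:each}\\
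    &\sum_{r\geq 4}\nu_r\max(y_r,q_rm_0)<\sum_h hg_h .\label{eq:total}
  \end{align}
  For $r\geq 4$, put $\theta_r=(1-\tau)\max(y_r/q_r,m_0)+\tau m_1$.
  By~(\ref{eq:total}), some $\tau\in(0,1)$ gives
  $\sum_r\nu_rq_r\theta_r=\sum_h hg_h$. By~(\ref{eq:each}), we have
  $m_0\leq\theta_r\leq m_1$ and $q_r\theta_r>y_r$. Let $P_r$ be the
  mixture of $G_0$ and $G_1$ with mean $\theta_r$. Then
  $\sum_r\nu_rq_rP_r$ is a combination of $G_0$ and $G_1$ with the same
  mass and mean as $g$, so it equals $g$.

  The inequalities~(\ref{eq:pos}) and~(\ref{eq:total}) are strict,
  and~(\ref{eq:each}) does not involve the weights. The construction
  therefore survives small changes of the weights.
\end{proof}

\begin{lemma}
  \label{lem:round}
  For large $N$, the tree $U$ has a $(k-1)$-balanced grouping.
\end{lemma}
\begin{proof}
  Suppose that this fails for infinitely many $N$. Pass to a subsequence
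  on which $K=k-1$ is constant and the fractions of nodes of the two
  offsets tend to $w_0$ and $w_1$. There are then $(w_ec_h+o(1))N$ nodes
  of height $h$ and offset $e$. Only $O(\varphi^{-\ell}N)$ nodes have level
  $\ell$ or more, so $\mu\to\kappa+w_1$. Thus $K\leq\kappa+w_1-1$, and
  $K\leq\lambda-1$ by~(\ref{eq:kappa}). We let each internal node request
  the levels of its leaves, and then correct the requests until they
  match the leaves of $U$.

  The corrections use pairs of groups that we call \emph{switches}. Fix
  an offset $e$, and describe a leaf of level $\lambda-1+e-\delta$ by its
  \emph{deficit} $\delta$. A node of degree $r$ and offset $e$ together
  with $r-1$ leaves has level sum
  \begin{equation}
    \label{eq:deficit}
    r(\lambda+e)-(\text{sum of the deficits}).
  \end{equation}
  For $0\leq\delta\leq\lambda$, choose a list $\Gamma$ of $\lambda$
  deficits from $\{0,1,2\}$ with sum $\lambda+3-\delta$. Two nodes of
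  degrees $\lambda+2$ and $\lambda+3$ can take, respectively, the lists
  \[
    (0,\ldots,0)\text{ and }(\Gamma,0,\delta),\qquad\text{or}\qquad
    (\Gamma,\delta-1)\text{ and }(0,\ldots,0).
  \]
  All four are groups with mean level at least $\lambda-1\geq K$. The two
  states request the same leaves, except that one has a deficit $\delta$
  where the other has $\delta-1$. So a switch can move one request from
  any level in $e,\ldots,e+\lambda-1$ to either neighboring level.

  For each offset $e$, each such level and each direction, reserve
  $\floor{\eta w_eN}$ switches. Choose $\eta>0$ so small that
  Lemma~\ref{lem:plan} applies to the remaining weights. Fix a large
  $r_1$. For $r\leq r_1$ and $w_e>0$, assign lists to the unreserved nodes
  of degree $r$ and offset $e$ with the frequencies of $\Lambda_{r,e}$,
  rounded down.

  Each remaining internal node, including the top, requests only the
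  levels $\lambda-2$ and $\lambda-1$. For degree $r$, this allows $r$
  consecutive sums, one of which gives a group. Its mean level is an
  integer above $\lambda-2$, and so is at least $K$. The spare requests
  level $\lambda-1$. By (c), each class has mean level at least $K$ for
  large $N$, whatever the states of the switches.

  The number of requests equals the number of leaves. By (b), the two
  numbers differ by at most $(\gamma+o(1))N$ at each level, where
  $\gamma\to 0$ as $r_1\to\infty$. All leaves have levels in
  $0,\ldots,\lambda$. Each requested level, and each of the levels
  $1,\ldots,\lambda-1$, has $\Omega(N)$ switches in both directions, with
  a constant independent of $r_1$. An excess request can be moved to a
  level with an unclaimed leaf by at most $\lambda$ switches. For large
  enough $r_1$, the switches suffice to remove all differences. This
  gives a $K$-balanced grouping, a contradiction.
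\end{proof}

We can now state the main result.

\begin{theorem}
  \label{thm:main}
  For every integer $\lambda\geq 3$ there is a $p_0(\lambda)$ such that
  for all $p\geq p_0(\lambda)$ and all $n\geq 1$,
  \[ L(n,p)\leq T(n,p)\leq L(n,p)+1 . \]
  For these $p$, the optimal delay for a stream is $\lambda+f(p-1)$.
\end{theorem}
\begin{proof}
  The lower bound is Lemma~\ref{lem:lower}. For $n\leq k$, use
  Lemma~\ref{lem:few} and the term $m=n$ of $L$. For $n>k$,
  Lemmas~\ref{lem:round} and~\ref{lem:end} with $K=k-1$ give
  $T(n,p)\leq n+\lambda+s-k=L(n,p)+1$.

  Any grouping of $U$ gives stream delay $\lambda+s$ by
  Theorem~\ref{thm:use}. With a smaller delay, the root would have to
  send every block at least twice. It cannot do this with bounded delay,
  since it obtains a new block in every step.
\end{proof}

For large latencies, the construction needs much less than one level of
slack, and the extra step usually disappears.

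\begin{theorem}
  \label{thm:exact}
  There is an absolute constant $C$ with the following property. Let
  $\lambda\geq 3$ be an integer, let $p$ be sufficiently large in terms
  of $\lambda$, and let $n>k$. If $\mu-k\geq C\ln^3\lambda/\lambda$, then
  $T(n,p)=L(n,p)$. For each large $s$, this condition holds for all but an
  $O(\log^3\lambda/\lambda)$ fraction of the $p$ with $f(p-1)=s$.
\end{theorem}
\begin{proof}
  Put $\xi=C\ln^3\lambda/\lambda$. There is nothing to prove if
  $\xi\geq 1$, so by the choice of $C$ we may assume that $\lambda$ is
  large. Appendix~\ref{app:large} shows that Lemma~\ref{lem:plan} then
  holds for $K\leq\kappa+w_1-\xi$. Since $k\leq\kappa+1<\lambda$, the
  proof of Lemma~\ref{lem:round} gives a $k$-balanced grouping, and
  Lemma~\ref{lem:end} applies with $K=k$.

  For fixed $s$, the number $\mu$ is proportional to $1/N$. It runs
  through an interval of length $1+o(1)$ while $N$ varies by a factor of
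  at most $2$. This gives the last claim.
\end{proof}

\section{Summary}

For each integer latency $\lambda\geq 3$ and sufficiently many
processors, the counting bound for broadcasting $n$ blocks in the postal
model is tight to within one step, and the delay bound for streams is
tight. For $\lambda\geq 2$ and any $p\geq 3$, the gap for $n$ blocks
falls from $\lambda-1+k$ to $k+1$.

We do not know whether the extra step is ever needed, or whether a gap
independent of $\lambda$ holds for all $p$. Our proof needs large $p$
both to round the fractional grouping and to make the last blocks spread
at equal rates, and it gives no explicit $p_0(\lambda)$. For $\lambda=2$,
our bound for $n$ blocks only matches~(\ref{eq:old}). Non-integer
latencies and LogP overheads are not treated, and the schedules have not
been implemented. Unlike the schedules of~\cite{Traff24}, they do not
follow a circulant pattern and so give no all-broadcast algorithm.

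\appendix

\section{Latencies Three and Four}
\label{app:small}

We prove Lemma~\ref{lem:plan} for $\lambda=3,4$. Here $\kappa<3$, so
$K\leq 2$. A group has level sum at least $\lambda+r-1>r$ and hence mean
level at least $2$, so (c) always holds. We give all leaves of
$\Lambda_{r,e}$ the offset $e$ and describe them by their deficits
$\delta=\lambda-1-h$. Table~\ref{tab:small} shows the lists. Each has a
sum divisible by $r$, so (a) follows from~(\ref{eq:deficit}).

\begin{table}[ht]
  \caption{Deficit lists for $\lambda=3$ (left) and $\lambda=4$ (right).
    Exponents denote repetition. The vectors count the deficits
    $0,\ldots,\lambda-1$, averaged over $r\geq 6$ with the weights
    $\nu_r$. Decimals are rounded.}
  \label{tab:small}
  \begin{center}
    \small
    \begin{tabular}{llll@{\qquad}lll}
      \toprule
      & \multicolumn{3}{l}{$\varphi=1.46557$, $\kappa=2.14790$}
      & \multicolumn{3}{l}{$\varphi=1.38028$, $\kappa=2.62966$}\\
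      $r$ & list & vector & prob. & list & vector & prob.\\
      \midrule
      2 & $2$ & & 1 & $2$ & & 1\\
      3 & $2,1$ & & 1 & $3,3$ & & 1\\
      4 & $2,2,0$ & & 1 & $3,3,2$ & & 1\\
      5 & $2,2,1,0$ & & 1 & $3,3,3,1$ & & 1\\
      \midrule
      $\geq 6$ & $0^{r-1}$ & $(\kappa+5,0,0)$ & 0.123
               & $0^{r-1}$ & $(\kappa+5,0,0,0)$ & 0.218\\
      & $2,1^{r-2}$ & $(0,\kappa+4,1)$ & 0.316
      & $2,1^{r-2}$ & $(0,\kappa+4,1,0)$ & 0.339\\
      & $2^3,0^2,1^{r-6}$ & $(2,\kappa,3)$ & 0.561
      & $3^2,2^{r-3}$ & $(0,0,\kappa+3,2)$ & 0.200\\
      & & & & $3^4,0,2^{r-6}$ & $(1,0,\kappa,4)$ & 0.242\\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

Measure weights in units of $\sum_{r\geq 6}\nu_r$. Then
$\nu_r=(\varphi-1)\varphi^{5-r}$ and $c_h=\varphi^{5-h}$, and the mean of
$r-6$ over $r\geq 6$ is $\kappa$. After the lists for $r\leq 5$ are
served, the remaining weights of the deficits $0,\ldots,\lambda-1$ are
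\[
  (2.0000,\,3.1479,\,2.0000)\qquad\text{and}\qquad
  (1.9052,\,2.2494,\,2.1048,\,1.3703).
\]
For each $\lambda$, the vectors in the table are linearly independent.
The remaining weights are therefore a unique combination of them, and the
table shows its coefficients, which are all positive. They sum to exactly
one, because all vectors involved have the same coordinate sum. Using
them as probabilities gives (b). The coefficients depend continuously on
the weights, so they stay positive under small changes.

\section{Estimates}
\label{app:estimates}

We have $\lambda-1=\ln\kappa/\ln(1+1/\kappa)$. The number
$1/\ln(1+1/\kappa)$ is the logarithmic mean of $\kappa$ and $\kappa+1$,
which lies between their geometric and arithmetic means. Hence
\begin{equation}
  \label{eq:log}
  1+(\kappa+0.4)\ln\kappa\;\leq\;\lambda\;\leq\;1+(\kappa+0.5)\ln\kappa .
\end{equation}
For $\ln\kappa\geq 1$, the bound
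$\kappa\ln\kappa-3\kappa\geq-\exp(2)>-7.4$ gives $3\kappa<\lambda+6$. For
$\ln\kappa<1$, the same follows from $\lambda\geq 3$. Together with
$\kappa>2$ for $\lambda=3$, this proves~(\ref{eq:kappa}).

Now let $\lambda\geq 5$. For $\lambda=5,6,7,8$, the rounded values of
$\kappa$ are $3.080$, $3.506$, $3.915$ and $4.309$. Write $b=b_r$. We
have $b=1$ for $3\leq r\leq\lambda$. For $r>\lambda$, we have $b\geq 2$
and $r\geq(b-1)(\lambda-1)+2$.

\paragraph{Proof of~(\ref{eq:pos}).}
A uniform die has on average at most $b^2/r$ leaves of height $h$.
Equality holds if $h\geq 1$ and $b(h+1)\leq r$. For $h=\lambda-1$ and
$b\geq 2$, the average is at most $b(b+1)/(2r)\leq\frac34b^2/r$.

Let $V=\sum_{r>\lambda}\nu_r$, and let $Vu_h$ be the weight of height $h$
used by the dice with $r>\lambda$. Under the weights $\nu_r/V$, the number
$b-2$ is geometric with mean $1/(\kappa-1)$, because
$\varphi^{\lambda-1}=\kappa$. The function $b^2/((b-1)(\lambda-1)+2)$
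equals $4/(\lambda+1)$ at $b=2$ and has derivative at most
$1/(\lambda-1)$. Therefore
\[
  u_h\leq\bar u:=\frac{8}{\lambda+1}+\frac{2}{(\lambda-1)(\kappa-1)},
  \qquad u_{\lambda-1}\leq\tfrac34\bar u .
\]
For $3\leq r\leq\lambda$, the dice use weight $2\nu_r/r$ of each height
below $r$. Since $c_h=\sum_{r>h}\nu_r$, we get
\begin{equation}
  \label{eq:g}
  g_h=g'_h+V(H_h-u_h),\qquad
  H_h=1+\sum_{r=\max(h+1,3)}^{\lambda}
  \Bigl(1-\frac2r\Bigr)(\varphi-1)\varphi^{\lambda-r}.
\end{equation}
Here $g'$ comes from $r=1,2$ and is either $(\nu_1+\nu_2,0,0,\ldots)$ or
$(\nu_1,\nu_2,0,\ldots)$. It remains to check that $u_h<H_h$.
\begin{itemize}
\item For $\lambda\geq 8$, we have $\bar u<0.98$.
\item For $\lambda=7$, we have $\bar u<1.12$ and $H_h>1.18$.
\item For $\lambda=6$, we have $\bar u<1.31$, so $u_5<1$. Also $H_h>1.40$
  for $h\leq 4$.
\item For $\lambda=5$, we have $\bar u<1.58$. So $u_4<1.19<H_4$, and
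  $u_h<1.59<H_h$ for $h\leq 2$. The two dice for $r=6$ have on average
  $1/3$ leaves of height $3$, whereas $\bar u$ counts $4/3$. Since
  $\nu_6/V>0.24$, we get $u_3<1.34<H_3$.
\end{itemize}

\paragraph{Proof of~(\ref{eq:each}).}
We have $q_r=r-3$ for $3\leq r\leq\lambda$. For $r>\lambda$, we have
$q_r\geq(b-1)(\lambda-3)-1\geq(b-1)(\lambda-4)>0$. Furthermore,
\[ y_r=q_r(\kappa-3)+2(b-1)(\kappa-3)+(3\kappa-6-\lambda). \]
The last term is negative by~(\ref{eq:kappa}). The middle term is at most
$q_r$, because $2(\kappa-3)\leq\lambda-4$. This holds by the value of
$\kappa$ for $\lambda=5$ and by~(\ref{eq:kappa}) for $\lambda\geq 6$.

\paragraph{Proof of~(\ref{eq:total}).}
For $r>\lambda$, we have $r/b\geq(\lambda+1)/2>\kappa-1$. So $u_h$ takes
its maximum value at every $h$ with $1\leq h<\kappa-2$. By~(\ref{eq:g}),
$g_h$ is nonincreasing for $0\leq h<\kappa-2$. Hence $m_0<\kappa/2-1$,
and $m_0\leq 1/2$ if $\kappa<4$.

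Give the free leaves of a group of size $r\geq 4$ the total height
$\max(y_r,q_rm_0)$. For each $r\geq 1$, let $X_r$ be the amount by which
the expected height sum of the group then exceeds $r(\kappa-1)+1$.
Inequality~(\ref{eq:total}) says that these groups use less than the
total height $\kappa$. By~(\ref{eq:weights}), this is equivalent to
$\E X_r<\kappa$, where $r$ has the distribution $(\kappa+1)\nu_r$. With
$x=\lambda-\kappa$, we have for all $r\geq 1$
\[ X_r\leq\bigl(x-(r-1)(\kappa-3)+m_0(r-3)^+\bigr)^+ . \]

For $\lambda=5$, we use $\E(r-3)^+=\kappa/\varphi^2$ and get
$\E X_r\leq x+\kappa/(2\varphi^2)<2.81<\kappa$.

For $\lambda\geq 6$, the number $d=\kappa-3-m_0$ is nonnegative, and
$X_r\leq(x-d(r-1))^+$. Put $\rho=x/\kappa$. If $\rho<1$, we are done.
By~(\ref{eq:log}),
\[
  \rho\leq\psi(\kappa):=\ln\kappa-1+\frac{1+\frac12\ln\kappa}{\kappa},
\]
where $\psi(5)<0.98$ and $0<\psi'(\kappa)<1/\kappa$. So $\rho\geq 1$
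implies $\kappa>5$. With $v=\sqrt{\kappa/5}$, we then have
$\rho<1+\ln(\kappa/5)\leq 2v-1$, and
\[ \rho^2+\rho-1<4v^2-2v-1\leq 5v^2-4=\kappa-4 . \]
Each value of $r$ has probability at most $1/(\kappa+1)$, and
$2d>\kappa-4$. Therefore
\[
  \E X_r\leq\frac{x+x^2/(2d)}{\kappa+1}
  \leq\frac{\kappa}{\kappa+1}
  \Bigl(1+\kappa\,\frac{\rho^2+\rho-1}{\kappa-4}\Bigr)<\kappa .
\]

\section{Large Latencies}
\label{app:large}

Let $\lambda$ be large and $\xi=C\ln^3\lambda/\lambda<1$. We adapt Lemma~\ref{lem:plan} to $K\leq\kappa+w_1-\xi$. Since
$\kappa\sim\lambda/\ln\lambda$, we may assume that $\lambda>3\kappa+4$.
The lists for $r=1,2$ then still satisfy (c).

Replace the target height $r(\kappa-1)+1$ by $r(\kappa-\xi)+1$, so that
$y_r=r(\kappa-\xi-2)+3-\lambda$. Split $g$ at $\kappa$ instead of
$\kappa-2$. Inequality~(\ref{eq:pos}) is unchanged. The proof
of~(\ref{eq:each}) gives $y_3<0$ and $y_r<q_r\kappa$ for $r\geq 4$.

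Since $\kappa+1\leq(\lambda+1)/2$, the weights $g_h$ are nonincreasing
for $h<\kappa$, and so $m_0\leq\kappa/2$. The excess over the new target
satisfies $X_r\leq(\lambda-(r-1)(\kappa/2-3))^+$. As $\lambda\to\infty$,
this gives
\[ \E X_r=O(\lambda^2/\kappa^2)=O(\log^2\lambda), \]
with a constant independent of $C$. Inequality~(\ref{eq:total}) is now
equivalent to $\E X_r<\xi(\kappa+1)-1$, which holds if $C$ is large
enough. The rest of the proof of Lemma~\ref{lem:plan} is unchanged.

\end{document}
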